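# The exact selection threshold of the regularized extragradient method in continuous and discrete time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a convex function over the solutions of a monotone inclusion in a real Hilbert space. We ask which regularization schedules $\varepsilon$ make the regularized monotone flow and the regularized proximal-extragradient method of Boţ, Chenchene and Hulett select optimal solutions when nothing is assumed about the geometry of the inner level. For convex schedules, the answer is the same in continuous and discrete time: the weak cluster points of all bounded runs are optimal, for all problems, if and only if $\sqrt t\,\varepsilon(t)\to+\infty$. Sufficiency follows from an $\mathcal O(1/\sqrt t)$ bound on the regularized residual that needs no Attouch–Czarnecki condition. For $\varepsilon_k\asymp k^{-\delta}$ with $\delta<\frac12$, it bounds the last-iterate outer gap from above by $\mathcal O(k^{-(1/2-\delta)})$, and this order is exact in the worst case. For necessity, given any nonintegrable schedule that violates the condition, we construct a smooth primal-dual problem with a unique solution on which both methods, from every initial point, stay bounded and have a nonoptimal weak cluster point.

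## 1. Introduction

This paper concerns the bilevel problem
$$
\text{minimize } H(x):=h(x)+\hat h(x)\qquad\text{subject to } 0\in V(x)+\partial\hat f(x) \tag{1}
$$
in a real Hilbert space $\mathcal H$. The operator $V$ is monotone and continuous, $h$ is convex and smooth, and $\hat f,\hat h$ are convex and possibly nonsmooth. We write $Z$ for the feasible set, $S$ for the solution set, which is always assumed nonempty, and $H^*$ for the optimal value.

Boţ, Chenchene and Hulett [7] approach (1) through $\Phi_t:=V+\varepsilon(t)\nabla h$, where $\varepsilon(t)\downarrow0$. For $\hat f=\hat h=0$, they study a regularized version of the Attouch–Svaiter flow [2],
$$
\dot x(t)+\frac{d}{dt}\Phi_t(x(t))+\Phi_t(x(t))=0. \tag{2}
$$
For the general problem, with $\varepsilon_k:=\varepsilon(k)$ and $g_k:=\hat f+\varepsilon_k\hat h$, they propose the algorithm Bi-EG,
$$
y_k=\operatorname{prox}_{sg_k}\big(x_k-s\Phi_k(x_k)\big),\qquad x_{k+1}=\operatorname{prox}_{sg_k}\big(x_k-s\Phi_k(y_k)\big). \tag{3}
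$$
Let $\varepsilon(t)=c/(t+a)^\delta$. For $0<\delta\le\frac12$, under an Attouch–Czarnecki-type condition, they prove weak convergence to a point of $S$ and $|H(x_k)-H^*|=o(k^{-(1/2-\delta)})$. Without that condition, for bounded iterates and $0<\delta<1$, they obtain an inner residual of order $k^{-\delta/2}$ and control the outer objective only at an average.

The exponent $\frac12$ is unexpected, since the classical requirement for selection is $\int_0^\infty\varepsilon=+\infty$, that is, $\delta\le1$. This is the requirement of Cabot [8] and Solodov [15] for hierarchical minimization in finite dimensions, and of [1, 4] in Hilbert spaces under geometric conditions. For monotone flows with $h=\frac12\|\cdot\|^2$, Cominetti, Peypouquet and Sorin [10] show that every nonincreasing, nonintegrable vanishing schedule works. Their counterexample needs a schedule of unbounded variation.

For hierarchical variational inequalities, the extragradient estimates of [11, 14] hold for all $\delta\in(0,1)$, but concern averages. The accelerated method of [6] reaches the last-iterate outer rate $k^{-(1-\delta)}$ under the hypotheses stated there, and [5] treats monotone outer operators under a Fitzpatrick-type summability condition. These two papers study other algorithms, to which our negative results do not apply. In hierarchical fixed point theory, optimality of cluster points has been obtained by *assuming* that successive differences of the iterates are $o(\varepsilon_k)$, as in [13].

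This suggests a question that, to our knowledge, has not been considered. *Exactly which schedules make (2) and (3) select optimal solutions if nothing is known about the geometry of the inner level?*

### 1.1. Contributions

Throughout, $\varepsilon:[0,+\infty)\to(0,+\infty)$ is convex, of class $C^2$, and tends to zero. In particular, it is decreasing. Weak cluster points are understood sequentially. The answer to the question is the condition
$$
\lim_{t\to+\infty}\sqrt t\,\varepsilon(t)=+\infty, \tag{4}
$$
which for polynomial schedules means $\delta<\frac12$.

- **Rates without geometric assumptions.** For bounded runs of (2) and (3), the regularized residual is $\mathcal O(1/\sqrt t)$ for every schedule (Theorems 2.2 and 3.3). For polynomial schedules this gives
$$
\operatorname{dist}\big(0,V(x_k)+\partial\hat f(x_k)\big)=\mathcal O\big(k^{-\min\{\delta,1/2\}}\big),\qquad H(x_k)-H^*\le\mathcal O\big(k^{-(1/2-\delta)}\big).
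$$
For $\delta\le\frac12$, the first estimate doubles the exponent of [7, Theorem 3.7] under the same hypotheses. Under (4), all weak cluster points are optimal.

- **A matching lower bound.** The worst-case outer gap after $K$ iterations has the exact order $\min\{1,K^{\delta-1/2}\}$. This order is attained by skew-symmetric linear operators in dimension $\mathcal O(\ln K)$ (Proposition 3.6).

- **Failure of selection.** If $\varepsilon$ is nonintegrable and violates (4), there is a single problem on which both methods fail from every initial point (Theorem 4.4). This covers all $\delta\in[\frac12,1]$. Thus (4) is necessary and sufficient (Theorem 4.6), and the endpoint $\delta=\frac12$ in [7] does require a geometric assumption.

### 1.2. Two motivating classes of problems

For $x^*\in S$, let
$$
F_{x^*}(x):=\langle x-x^*,V(x)\rangle+\hat f(x)-\hat f(x^*)\ge0 .
$$
The discrete Attouch–Czarnecki-type condition of [7] asks that
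$$
\sum_{k\ge0}\ \sup_{x\in\mathcal H}\big\{\varepsilon_k\langle p,x-x^*\rangle-F_{x^*}(x)\big\}<+\infty\qquad\forall x^*\in S,\ \forall p\in N_Z(x^*). \tag{5}
$$
Two basic situations show why it is useful to dispense with it.

First, let $\hat f=0$ and let $V$ be $L_V$-Lipschitz. Then $F_{x^*}(x)\le L_V\|x-x^*\|^2$, so the $k$-th term of (5) is at least $\varepsilon_k^2\|p\|^2/(4L_V)$. For $\delta\le\frac12$, condition (5) therefore forces $N_Z(x^*)=\{0\}$. If $H$ is continuous, $x^*$ must then minimize $H$ over the whole space.

Second, let the inner problem be the minimization of $f+m$ subject to $Ax=b$, with $f$ convex and $m$ convex and smooth. Its primal-dual formulation has
$$
V(x,\lambda)=\big(\nabla m(x)+A^*\lambda,\ b-Ax\big),\qquad \hat f(x,\lambda)=f(x), \tag{6}
$$
and $H$ does not depend on $\lambda$. Here $F_{(x^*,\lambda^*)}(x^*,\lambda)=0$ for every $\lambda$. Hence all terms of (5) are infinite whenever $p$ has a nonzero dual component. In finite dimensions, such a $p$ exists whenever $\lambda^*$ lies on the boundary of the set of multipliers. The problem constructed in Section 4 has the form (6).

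## 2. The dynamical system without geometric assumptions

In this section $\hat f=\hat h=0$.

**Assumption 1.** The operator $V:\mathcal H\to\mathcal H$ is monotone and continuous. The function $h$ is convex and of class $C^1$, and its gradient is bounded on bounded sets.

### 2.1. The dynamical system

A *trajectory* is a map $x:[0,+\infty)\to\mathcal H$ such that $x$, $V\circ x$ and $\nabla h\circ x$ are locally absolutely continuous and (2) holds almost everywhere. We set
$$
\phi(t):=\Phi_t(x(t)),\qquad z(t):=x(t)+\phi(t),
$$
so that (2) becomes $\dot z=-\phi$. Equivalently, $\dot z=(\mathrm{Id}+\Phi_t)^{-1}z-z$. If $V$ and $\nabla h$ are Lipschitz, the Cauchy–Lipschitz theorem applied to this equation gives exactly one trajectory from each initial point.

### 2.2. An energy function of linear growth

Fix $x^*\in S$ and a bounded trajectory, and let $M:=\sup_t h(x(t))$. Define
$$
\begin{aligned}
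W(t)&:=\tfrac12\|\phi(t)\|^2-\dot\varepsilon(t)\big(M-h(x(t))\big),\\
\mathcal E(t)&:=\tfrac12\|z(t)-x^*\|^2+t\langle z(t)-x^*,\phi(t)\rangle+t^2W(t).
\end{aligned}
$$
The correction by $\dot\varepsilon h$ comes from [7]. The new point is to retain the dissipation $\|\dot\phi\|^2=\|\ddot z\|^2$, which is discarded there. As in the Landau–Kolmogorov inequality, a bounded curve with small acceleration must have small velocity.

**Lemma 2.1.** *For a bounded trajectory, $z$ is bounded and $\mathcal E(t)\le\mathcal E(0)+Ct$ for some $C\ge0$.*

*Proof.* Monotonicity of $V$ and $\nabla h$ gives $\langle\dot x,\dot\phi\rangle\ge\dot\varepsilon\frac{d}{dt}h(x)$ almost everywhere. Since $\phi=-\dot x-\dot\phi$ and $\ddot\varepsilon\ge0$,
$$
\dot W=-\|\dot\phi\|^2-\langle\dot x,\dot\phi\rangle+\dot\varepsilon\tfrac{d}{dt}h(x)-\ddot\varepsilon\,(M-h(x))\le-\|\dot\phi\|^2 .
$$
Thus $\frac12\|\phi\|^2\le W\le W(0)$, and $R:=\sup_t\|z(t)-x^*\|$ is finite. Using $\dot z=-\phi$, we obtain
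$$
\begin{aligned}
\dot{\mathcal E}&=-t\|\phi\|^2+t\langle z-x^*,\dot\phi\rangle+2tW+t^2\dot W\\
&\le Rt\|\dot\phi\|-t^2\|\dot\phi\|^2+2t|\dot\varepsilon|\,(M-h(x))\\
&\le \tfrac14R^2+2\varepsilon(0)\,(M-h(x)).
\end{aligned}
$$
The last step uses $t|\dot\varepsilon(t)|\le\varepsilon(0)$, which follows from convexity. The right-hand side is bounded. ∎

### 2.3. Convergence analysis

**Theorem 2.2.** *Under Assumption 1, every bounded trajectory of (2) satisfies, as $t\to+\infty$,*
$$
\|\phi(t)\|=\mathcal O\Big(\frac1{\sqrt t}\Big),\qquad \|V(x(t))\|=\mathcal O\Big(\frac1{\sqrt t}+\varepsilon(t)\Big),\qquad h(x(t))-H^*\le\mathcal O\Big(\frac1{\sqrt t\,\varepsilon(t)}\Big).
$$
*Its weak cluster points lie in $Z$. If (4) holds, they lie in $S$ and $h(x(t))\to H^*$.*

*Proof.* Since $\mathcal E\ge\frac12\|z-x^*+t\phi\|^2$, Lemma 2.1 gives $t\|\phi(t)\|=\mathcal O(\sqrt t)$. The second estimate follows because $\nabla h(x(t))$ is bounded. The third follows from
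$$
\varepsilon\,(h(x)-H^*)\le\langle x-x^*,V(x)+\varepsilon\nabla h(x)\rangle\le\|x-x^*\|\,\|\phi\|.
$$
The graph of the maximally monotone operator $V$ is sequentially weak-strong closed, so all weak cluster points lie in $Z$. Boundedness and weak lower semicontinuity then give $\liminf h(x(t))\ge H^*$. Under (4) we also have $\limsup h(x(t))\le H^*$, and therefore every weak cluster point is optimal. ∎

## 3. The regularized proximal-extragradient algorithm without geometric assumptions

**Assumption 2.** The operator $V$ is monotone and $L_V$-Lipschitz. The function $h$ is convex with an $L_{\nabla h}$-Lipschitz gradient, $\hat f$ is proper, convex and lower semicontinuous, and $\hat h:\mathcal H\to\mathbb R$ is convex and Lipschitz on bounded sets. The step size satisfies $0<s<1/L_V$.

In [7], $\partial\hat h$ is required to be bounded on bounded subsets of its domain. This is equivalent to our condition on $\hat h$, since a maximally monotone operator is never locally bounded at a boundary point of its domain [3, Chapter 21].

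### 3.1. The algorithm

Put $L_k:=L_V+\varepsilon_kL_{\nabla h}$. We measure progress by
$$
r_{k+1}:=x_k-x_{k+1}+s\big(\Phi_k(x_{k+1})-\Phi_k(y_k)\big)\ \in\ s(\Phi_k+\partial g_k)(x_{k+1}). \tag{7}
$$
We shall also use two standard inequalities. If $x^*\in S$ and $sL_k\le1$, then [7, Lemma 3.2], convexity of $h$ and $F_{x^*}\ge0$ give
$$
\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2s\varepsilon_k\big(H(y_k)-H^*\big). \tag{8}
$$
If $\hat f=\hat h=0$, expanding the square and using $\|\Phi_k(y_k)-\Phi_k(x_k)\|\le sL_k\|\Phi_k(x_k)\|$ gives, for every $x\in\mathcal H$,
$$
\|x_{k+1}-x\|^2\le\|x_k-x\|^2-s^2(1-s^2L_k^2)\|\Phi_k(x_k)\|^2-2s\langle\Phi_k(y_k),y_k-x\rangle. \tag{9}
$$

### 3.2. Energy functions and preliminary estimates

For $k\ge1$, write
$$
a_k:=x_k-y_k,\qquad v_k:=x_k-x_{k+1},\qquad d_k:=\varepsilon_{k-1}-\varepsilon_k .
$$
By convexity, $(d_k)$ is nonnegative and nonincreasing, and $kd_k\le\varepsilon_0$.

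The next lemma is a version of the residual monotonicity in [9, 16] and [7, Lemma 3.4]. We keep both squares on the left, because together they control $r_{k+1}-r_k$.

**Lemma 3.1.** *For every $k\ge1$,*
$$
\|r_{k+1}\|^2+\|r_k-a_k\|^2+(1-s^2L_k^2)\|a_k-v_k\|^2\le\|r_k\|^2+2sd_k\big(H(y_k)-H(x_k)\big).
$$

*Proof.* The subgradient inequalities at $x_k$, $y_k$ and $x_{k+1}$ give
$$
\begin{aligned}
s\big(g_k(y_k)-g_k(x_k)\big)+sd_k\big(H(y_k)-H(x_k)\big)&\ge\langle r_k-s\Phi_k(x_k),\,y_k-x_k\rangle,\\
s\big(g_k(x_{k+1})-g_k(y_k)\big)&\ge\langle a_k-s\Phi_k(x_k),\,x_{k+1}-y_k\rangle,\\
s\big(g_k(x_k)-g_k(x_{k+1})\big)&\ge\langle r_{k+1}-s\Phi_k(x_{k+1}),\,x_k-x_{k+1}\rangle.
\end{aligned}
$$
In the first line we also used $g_{k-1}=g_k+d_k\hat h$, $\Phi_{k-1}=\Phi_k+d_k\nabla h$ and convexity of $h$. Adding the three lines and using monotonicity of $\Phi_k$, we get
$$
\begin{aligned}
2sd_k\big(H(y_k)-H(x_k)\big)&\ge-2\langle r_k,a_k\rangle+2\langle a_k,a_k-v_k\rangle+2\langle r_{k+1},v_k\rangle\\
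&=\|r_{k+1}\|^2-\|r_k\|^2+\|r_k-a_k\|^2+\|a_k-v_k\|^2-\|r_{k+1}-v_k\|^2 .
\end{aligned}
$$
Finally, $\|r_{k+1}-v_k\|\le sL_k\|a_k-v_k\|$ by (7). ∎

Now let $(x_k)$ be bounded. After discarding finitely many iterations and shifting the schedule, we may assume
$$
\gamma:=1-s^2L_0^2>0 .
$$
Nonexpansiveness of the proximal map gives $\|x_{k+1}-y_k\|\le sL_0\|x_k-y_k\|$, so $(y_k)$ is bounded too.

Fix $x^*\in S$. Let $R$ be the radius of a closed ball around $x^*$ containing both sequences, and let $G$ bound the norms of the subgradients of $H$ on this ball. Set $\Lambda:=(R+s\varepsilon_0G)^2/\gamma$ and, for $k\ge1$,
$$
\begin{aligned}
W_k&:=\|r_k\|^2+2sd_k\big(H^*+GR-H(x_k)\big)+\frac{2s^2G^2}{\gamma}\,d_k\varepsilon_{k-1},\\
\pi_k&:=\langle r_k,x_k-x^*\rangle,\qquad E_k:=k^2W_k+(2k-1)\pi_k .
\end{aligned}
$$
From (7), $|H(x_k)-H^*|\le GR$ and $kd_k\le\varepsilon_0$, we have
$$
\|r_k\|\le4R,\qquad|\pi_k|\le4\Lambda,\qquad0\le k\big(W_k-\|r_k\|^2\big)\le2\Lambda. \tag{10}
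$$

**Lemma 3.2.** *Let $D_k:=\|r_k-a_k\|^2+\frac\gamma2\|a_k-v_k\|^2$. For every $k\ge1$,*
$$
W_{k+1}\le W_k-D_k\qquad\text{and}\qquad E_k\le195\,\Lambda k .
$$

*Proof.* By Young's inequality,
$$
2sd_k\big(H(y_k)-H(x_{k+1})\big)\le\frac\gamma2\|a_k-v_k\|^2+\frac{2s^2G^2}{\gamma}d_k^2 .
$$
Insert this in Lemma 3.1. The first claim follows from $d_{k+1}\le d_k$ and $d_{k+1}\varepsilon_k-d_k\varepsilon_{k-1}\le-d_k^2$.

Next, $\|r_{k+1}-v_k\|\le\|a_k-v_k\|$, and hence $\|r_{k+1}-r_k\|\le\|r_k-a_k\|+2\|a_k-v_k\|$. It follows that
$$
\begin{aligned}
\pi_{k+1}-\pi_k+\|r_{k+1}\|^2&=\langle r_{k+1}-r_k,x_k-x^*\rangle+\langle r_{k+1},r_{k+1}-v_k\rangle\\
&\le R\big(\|r_k-a_k\|+6\|a_k-v_k\|\big)\le9\sqrt{\Lambda D_k}.
\end{aligned}
$$
Together with (10), this yields
$$
\begin{aligned}
E_{k+1}-E_k&=k^2(W_{k+1}-W_k)+(2k+1)\big(W_{k+1}+\pi_{k+1}-\pi_k\big)+2\pi_k\\
&\le-k^2D_k+27k\sqrt{\Lambda D_k}+12\Lambda\le195\Lambda .
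\end{aligned}
$$
Since $E_1\le22\Lambda$ by (10), the second claim follows. ∎

### 3.3. Convergence analysis

**Theorem 3.3.** *Let Assumption 2 hold and let the sequence $(x_k)$ generated by (3) be bounded. With the normalization and constants above, for every $k\ge1$,*
$$
\|r_k\|\le\frac{15\sqrt\Lambda}{\sqrt k},\qquad
\operatorname{dist}\big(0,V(x_k)+\partial\hat f(x_k)\big)\le\frac{15\sqrt\Lambda}{s\sqrt k}+G\varepsilon_{k-1},\qquad
H(x_k)-H^*\le\frac{15R\sqrt\Lambda}{s\sqrt k\,\varepsilon_k}.
$$
*All weak cluster points of $(x_k)$ lie in $Z$. If (4) holds, they lie in $S$ and $H(x_k)\to H^*$. In that case $x_k\rightharpoonup x^*$ whenever $S=\{x^*\}$.*

*Proof.* Lemma 3.2 and (10) give $k^2\|r_k\|^2\le E_k+8\Lambda k\le203\Lambda k$, which proves the first estimate. Since $\hat h$ is continuous, the sum rule and (7) give
$$
r_k/s\in V(x_k)+\partial\hat f(x_k)+\varepsilon_{k-1}\partial H(x_k).
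$$
This proves the second estimate. It also gives
$$
F_{x^*}(x_k)+\varepsilon_{k-1}\big(H(x_k)-H^*\big)\le\pi_k/s\le R\|r_k\|/s,
$$
and hence the third. As $V+\partial\hat f$ is maximally monotone, the remaining claims follow as in Theorem 2.2. ∎

**Remark 3.4.** Boundedness is automatic if $\{x\in\operatorname{dom}\hat f:H(x)\le H^*\}$ lies in a ball of some radius $\rho$ around $x^*$, for instance if $H$ is coercive or $\operatorname{dom}\hat f$ is bounded. Indeed, assume as before that $sL_0<1$. If $H(y_k)\ge H^*$, the distance to $x^*$ does not increase, by (8). Otherwise,
$$
\|x_{k+1}-x^*\|\le\rho+sL_0\|x_k-y_k\|\le2\rho+sL_0\|x_k-x^*\| .
$$

**Remark 3.5.** If $\dim\mathcal H<\infty$ and $\sum\varepsilon_k=+\infty$, bounded iterates satisfy $\operatorname{dist}(x_k,S)\to0$, by the argument of [8, 15]. Lemma 3.2 gives $x_{k+1}-y_k\to0$. By compactness, for each $\eta>0$ there is then $\eta'>0$ such that, for large $k$, the inequality $H(y_k)\le H^*+\eta'$ implies $\operatorname{dist}(x_{k+1},S)\le\eta$. By (8), this inequality holds infinitely often, and at the other steps the distance to $S$ does not increase. For nonsummable schedules, an asymptotic counterexample must therefore be infinite-dimensional.

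### 3.4. Sharpness of the outer rate

On a finite horizon, a logarithmic number of dimensions suffices. We use rotations with frequencies of order $K^{-1/2}$, the scale of the single-level lower bound in [12].

**Proposition 3.6.** *Let $s(1+\varepsilon_0)<1$, let $K\ge(256/s)^2$ be an integer, and put $n:=\lfloor128\ln K\rfloor+1$. There is a problem on $\mathbb R^{2n}$ with $\hat f=\hat h=0$, $V$ linear and skew-symmetric, $L_V,L_{\nabla h}\le1$, $S=\{0\}$ and $\nabla h(0)=0$, together with an initial point, such that $\|x_k\|,\|y_k\|\le2$ for all $k$ and*
$$
H(x_K)-H^*\ge\frac\mu{32},\qquad\text{where }\ \mu:=\min\Big\{1,\frac1{2048\sqrt K\,\varepsilon(K/2)}\Big\}.
$$

*Proof.* Let $\omega:=1/(16\sqrt K)$ and $J:=8/(s\omega)\le K/2$. Draw $\xi_1,\dots,\xi_n$ independently and uniformly from $(0,\omega)$. For $j\ge J$ we have $\mathbb E\cos(sj\xi_l)=\sin(sj\omega)/(sj\omega)\le\frac18$. By Hoeffding's inequality, $\frac1n\sum_l\cos(sj\xi_l)$ exceeds $\frac14$ with probability at most $e^{-n/128}<1/K$. We can therefore fix frequencies for which this mean is at most $\frac14$ for all integers $j\in[J,K]$.

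On $\mathbb C^n=\mathbb R^{2n}$, define
$$
V:=\operatorname{diag}(i\xi_l),\qquad\tilde x_k:=n^{-1/2}\big(e^{is(K-k)\xi_l}\big)_l,\qquad b:=\tilde x_K,\qquad h(x):=\frac\mu2\Big(\langle b,x\rangle-\frac12\Big)_+^2,
$$
and take $x_0:=\tilde x_0$. Since $\Phi_k(0)=0$, inequality (9) gives $\|x_k\|\le1$, and then $\|y_k\|\le2$. Moreover,
$$
x_{k+1}=(\mathrm{Id}-sV+s^2V^2)x_k+s^2\varepsilon_kV\nabla h(x_k)-s\varepsilon_k\nabla h(y_k),\qquad\tilde x_{k+1}=e^{-sV}\tilde x_k .
$$
Thus $\Delta_k:=\|x_k-\tilde x_k\|$ satisfies
$$
\Delta_{k+1}\le\Delta_k+2\omega^2+s\varepsilon_k\big(\|\nabla h(x_k)\|+\|\nabla h(y_k)\|\big).
$$
For $k\le K-J$, both gradients vanish by induction. Indeed, $\Delta_k\le2k\omega^2\le\frac1{128}$ gives $\langle b,x_k\rangle\le\frac14+\frac1{128}$, and then $\|y_k-x_k\|\le\omega\le\frac1{16}$.

In each of the at most $J$ remaining steps, the two gradient norms sum to at most $2\mu$. Hence
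$$
\Delta_K\le\tfrac1{128}+2s\mu J\varepsilon(K/2)\le\tfrac1{128}+\tfrac18<\tfrac14 .
$$
It follows that $\langle b,x_K\rangle\ge\frac34$ and $h(x_K)\ge\mu/32$. ∎

In these examples one can take $R=G=2$. For polynomial schedules, Theorem 3.3, the trivial bound $H(x_K)-H^*\le GR$ and Proposition 3.6 thus identify the worst-case order as $\min\{1,K^{\delta-1/2}\}$.

## 4. A structured bilevel problem on which selection fails

Until the end of the proof of Theorem 4.4, we assume
$$
\Sigma(t):=\int_0^t\varepsilon\ \longrightarrow\ +\infty\qquad\text{and}\qquad\liminf_{t\to+\infty}\sqrt t\,\varepsilon(t)<+\infty. \tag{11}
$$

The idea is as follows. Both methods need a time of order $N^2$ to damp a rotation of frequency $1/N$. A linear term in $h$ excites a packet of such rotations, with phases chosen to align at a time of order $N^2$. Refocusing of this kind is familiar from dispersive equations. The aligned packet pushes the run along $Z$, away from $S$, for a time of order $N$. During that time the outer objective can resist only with a total weight of order $N\varepsilon(N^2)$, which stays bounded along a subsequence by (11).

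### 4.1. The problem

Fix a real function $\beta\in C_c^\infty(1,2)$ with $\int\beta^2=1$, and set
$$
\chi(\sigma):=\int\beta(y)^2e^{i\sigma y}\,dy,\qquad\alpha:=\frac12\inf_{\sigma\ge1}\big(1-\operatorname{Re}\chi(\sigma)\big),\qquad\kappa:=\frac\alpha{1000}.
$$
Both $\chi$ and $\chi'$ vanish at infinity, and $\operatorname{Re}\chi(\sigma)<1$ for $\sigma\ne0$. Hence $0<\alpha\le\frac12$. We have
$$
1-\operatorname{Re}\chi(\sigma)+\alpha\operatorname{Im}\chi(\sigma)\ge\frac\alpha3\min\{1,\sigma\}\qquad\forall\sigma\ge0. \tag{12}
$$
For $\sigma\ge1$ this follows from the definition of $\alpha$. For $\sigma\le1$ it follows from $\sin(\sigma y)\ge\sigma/3$ on $[1,2]$.

By (11) and monotonicity of $\varepsilon$, the quantity $N\varepsilon(\kappa N^2/4)$ is bounded on an infinite set of integers $N$. From this set choose $2\le N_1<N_2<\cdots$, and write $T_n:=\kappa N_n^2$ and $\Sigma_n:=\Sigma(N_n)$. If the sequence grows fast enough, then
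$$
\sup_nN_n\varepsilon(T_n/4)<+\infty,\qquad\Sigma_1\ge1,\qquad\Sigma_{n+1}\ge2\Sigma_n+nN_n^2,\qquad\varepsilon(N_{n+1})\le\tfrac12\varepsilon(N_n), \tag{13}
$$
and the intervals $I_n:=(1/N_n,2/N_n)$ are disjoint.

Let $\mathcal L:=L^2(\bigcup_nI_n;\mathbb C)$, with the real inner product $\operatorname{Re}\int v\bar w$, and let $\mathcal H:=\mathbb R\times\mathcal L$. Define
$$
(Bw)(\xi):=i\xi w(\xi),\qquad b_n(\xi):=\sqrt{N_n}\,\beta(N_n\xi),
$$
$$
q_n(\xi):=-\frac{2N_n\xi}{\Sigma_n}\,b_n(\xi)\big(\alpha\cos(T_n\xi)+\sin(T_n\xi)\big).
$$
The operator $B$ is skew-adjoint and injective, with $\|B\|\le1$. The vectors $b_n$ are orthonormal, and
$$
\|q_n\|\le5/\Sigma_n,\qquad\|B^{-1}q_n\|\le3N_n/\Sigma_n\le3/\varepsilon(N_n). \tag{14}
$$
In particular, $q:=\sum_nq_n$ belongs to $\mathcal L$.

Let $Pw:=\sum_n\langle b_n,w\rangle b_n$, and consider the second-order cone $\mathcal C:=\{(u,w):\|Pw\|\le u\}$. The data of our problem are $\hat f=\hat h=0$ and
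$$
V(u,w):=\nabla m(u,w)+(0,Bw),\qquad m:=\tfrac12\operatorname{dist}(\cdot,\mathcal C)^2,\qquad h(u,w):=\tfrac12u^2+\langle q,w\rangle. \tag{15}
$$
The operator $V$ is monotone and $2$-Lipschitz. The projection formula for the second-order cone gives $\nabla m(u,w)=(-\nu,\theta Pw)$, where, with $\rho:=\|Pw\|$,
$$
(\nu,\theta)=\begin{cases}(0,0)&\text{if }\rho\le u,\\[2pt] \big(\frac{\rho-u}2,\frac{\rho-u}{2\rho}\big)&\text{if }|u|<\rho,\\[2pt] (-u,1)&\text{otherwise.}\end{cases}
$$
Consequently,
$$
\Phi_t(u,w)=\big(\varepsilon(t)u-\nu,\ Bw+\theta Pw+\varepsilon(t)q\big), \tag{16}
$$
$$
0\le\theta\le1,\qquad\theta\|Pw\|\le\nu,\qquad\|Pw\|\le u+2\nu. \tag{17}
$$
If $V(u,w)=0$, then $\nu=0$, and (17) gives $Bw=0$ and $u\ge0$. It follows that
$$
Z=[0,+\infty)\times\{0\},\qquad S=\{0\}.
$$

Write $w=v+i\lambda$ with $v,\lambda$ real. The functions $m$ and $h$ depend only on $(u,v)$. Thus (15) has the form (6), with $f=0$, $b=0$ and $A(u,v)=-\xi v$. Its inner level is the minimization of a smooth convex function under a linear equality constraint.

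By a *run* we mean either a trajectory of (2) or a sequence generated by (3) with $s\in(0,\frac12)$. For the flow we set $s:=1$ and write $x=(u,w)$ and $z=(z^u,z^w)$. For the algorithm, time is integer, $x_k=(u_k,w_k)$ and $y_k=(u_k',w_k')$. The values of $(\nu,\theta)$ at these two points are $(\nu_k,\theta_k)$ and $(\nu_k',\theta_k')$. The positive constants $C,C_1,c_1$ below may depend on the run, but not on $n$ or on time.

### 4.2. Preliminary estimates

**Lemma 4.1.** *Every run for (15) is bounded.*

*Proof.* Fix $n$ so large that $\varepsilon(N_n)\le1$ and, for the algorithm, $sL_k\le\frac12+s<1$ for $k\ge N_n$. A superscript $\perp$ denotes restriction to $\bigcup_{j>n}I_j$. This restriction commutes with $B$ and $P$. On its range $\|B\|\le2/N_{n+1}$. By (13) and (14), $\|q^\perp\|\le10/\Sigma_{n+1}$.

*Step 1: $\|w^\perp\|\le C$ up to time $N_{n+1}$.* For the algorithm,
$$
w_{k+1}^\perp=\big[\mathrm{Id}-s(B+\theta_k'P)\big(\mathrm{Id}-s(B+\theta_kP)\big)\big]w_k^\perp-s\varepsilon_k\big(\mathrm{Id}-s(B+\theta_k'P)\big)q^\perp .
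$$
The bracket is the sum of $\mathrm{Id}-s\theta_k'(1-s\theta_k)P$, which has norm at most one, and of terms of total norm at most $(s+2s^2)\cdot2/N_{n+1}$. Therefore
$$
\|w_{k+1}^\perp\|\le\Big(1+\frac2{N_{n+1}}\Big)\|w_k^\perp\|+\frac{10\varepsilon_k}{\Sigma_{n+1}} .
$$
This bounds $w_k^\perp$, and then $(w_k')^\perp$, by a constant for $k\le N_{n+1}$.

For the flow, put $\eta:=(z^w)^\perp=(\mathrm{Id}+B+\theta P)w^\perp+\varepsilon q^\perp$. Since $B+\theta P$ is monotone, $\|w^\perp\|\le\|\eta\|+\varepsilon\|q^\perp\|$. From $\dot\eta=w^\perp-\eta$ we get $\langle\eta,\dot\eta\rangle\le\varepsilon\|q^\perp\|\|\eta\|$. Hence $\|\eta(t)\|\le\|z(0)\|+10$ for $t\le N_{n+1}$.

*Step 2: a moving reference point.* Let $p:=\sum_{j\le n}B^{-1}q_j$ and, for $N_n\le t\le N_{n+1}$, let $\bar x(t):=(0,-\varepsilon(t)p)$. By (13) and (14), $\varepsilon(N_n)\|p\|\le6$. So both the norm of $\bar x$ and the length of its path are at most $6$.

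The function $p$ is purely imaginary. Hence $Pp=0$ and $\Phi_t(\bar x(t))=(0,\varepsilon(t)q^\perp)$. For every $x=(u,w)$, monotonicity of $V$ and $\Sigma_{n+1}\ge N_n^2$ now give
$$
\langle\Phi_t(x),x-\bar x(t)\rangle\ge\varepsilon(t)u^2-10\,\varepsilon(t)N_n^{-2}\|w^\perp\|. \tag{18}
$$
By (16) and (17), the restriction of $B(w+\varepsilon(t)p)$ to $I_1\cup\dots\cup I_n$ has norm at most $\|\Phi_t(x)\|+\nu\le2\|\Phi_t(x)\|+|u|$. Since $\xi\ge1/N_n$ on that set,
$$
\|x-\bar x(t)\|^2\le6N_n^2\big(\|\Phi_t(x)\|^2+u^2\big)+\|w^\perp\|^2. \tag{19}
$$

*Step 3: contraction on $[N_n,N_{n+1}]$.* For the algorithm, let $e_k:=\|x_k-\bar x(k)\|$. Apply (9) with $x=\bar x(k)$, then (18) at $y_k$ and (19) at $x_k$. Using Step 1 and $u_k^2\le2(u_k')^2+2s^2\|\Phi_k(x_k)\|^2$, we find $c_1\in(0,\frac12)$ and $C_1$ such that
$$
\|x_{k+1}-\bar x(k)\|^2\le e_k^2-2c_1\varepsilon_kN_n^{-2}\,(e_k^2-C_1^2).
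$$
Taking square roots gives
$$
(e_{k+1}-C_1)_+\le\big(1-c_1\varepsilon_kN_n^{-2}\big)(e_k-C_1)_++\|\bar x(k+1)-\bar x(k)\| .
$$
Consequently,
$$
\|x_k\|\le C+\|x_{N_n}\|\exp\Big(-c_1\frac{\Sigma(k)-\Sigma_n}{N_n^2}\Big)\qquad(N_n\le k\le N_{n+1}). \tag{20}
$$

For the flow, let $e:=\|z-\bar x\|$. Then (18), (19) and Step 1 give
$$
\tfrac12\tfrac{d}{dt}e^2\le-\|\phi\|^2-\langle\phi,x-\bar x\rangle+\|\dot{\bar x}\|e\le-c_1\varepsilon N_n^{-2}(e^2-C_1^2)+\|\dot{\bar x}\|e .
$$
Wherever $e>C_1$, this implies $\dot e\le-c_1\varepsilon N_n^{-2}(e-C_1)+\|\dot{\bar x}\|$. So (20) holds for $z(t)$ as well.

At time $N_{n+1}$, the exponential in (20) is at most $\exp(-c_1n)$, by (13). The norms at the times $N_n$ are therefore bounded, and (20) bounds them at all intermediate times. For the flow, we conclude with $\|x\|\le\|z-\Phi_t(0)\|\le\|z\|+\varepsilon\|q\|$. ∎

The linear parts of the flow and of the algorithm propagate $\mathcal L$ by multiplication with
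$$
U_t(\xi):=\exp\Big(-\frac{it\xi}{1+i\xi}\Big)\qquad\text{and}\qquad U_t(\xi):=(1-is\xi-s^2\xi^2)^t,
$$
respectively.

**Lemma 4.2.** *In both cases, for $\xi\in[0,1]$,*
$$
|U_t(\xi)|\le1,\qquad|U_t(\xi)-e^{-ist\xi}|\le2st\xi^2. \tag{21}
$$
*Moreover, for $\psi\in C_c^2(1,2)$ and $N\ge2$,*
$$
\Big|\int\psi(y)\,U_t(y/N)\,dy\Big|\le C\|\psi\|_{C^2}\,(1+t/N)^{-2}. \tag{22}
$$

*Proof.* For the flow, the exponent has nonpositive real part and differs from $-it\xi$ by at most $t\xi^2$. For the algorithm, $|U_1|^2=1-s^2\xi^2+s^4\xi^4\le1$ and $|U_1-e^{-is\xi}|\le\frac32s^2\xi^2$. This proves (21).

Estimate (22) is immediate for $t\le N$. For $t>N$, integrate by parts twice, using respectively
$$
U_t=\frac{i(1+i\xi)^2}{t}\,\partial_\xi U_t\qquad\text{and}\qquad U_t=-\frac{\partial_\xi U_{t+1}}{(t+1)(is+2s^2\xi)} .
$$
Each integration by parts in $y$ gains a factor of at most $CN/t$. ∎

We next estimate the response to the linear term of $h$ at the time $\tau_n:=\lfloor T_n/s\rfloor$. For $0\le t\le\tau_n$, set
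$$
\Gamma_n(t):=-\big\langle b_n,(U_{\tau_n-t}-U_{\tau_n})B^{-1}q_n\big\rangle .
$$
For the flow and for the algorithm, respectively, define
$$
X_n:=\int_0^{\tau_n}\varepsilon(t)\dot\Gamma_n(t)\,dt\qquad\text{and}\qquad X_n:=\sum_{k<\tau_n}\varepsilon_k\big(\Gamma_n(k+1)-\Gamma_n(k)\big).
$$

**Lemma 4.3.** *For all large $n$, we have $X_n\ge\alpha s/5$.*

*Proof.* We drop the index $n$ from $N,T,\tau,\Gamma$ and assume $N\ge1/\kappa$. Let $\zeta:=\alpha-i$ and $\sigma:=st/N\in[0,\kappa N]$. By the definition of $q_n$,
$$
\frac{\Sigma_n}{N}\Gamma(t)=\operatorname{Im}\int b_n^2\,\big(\zeta e^{iT\xi}+\bar\zeta e^{-iT\xi}\big)\,U_{\tau-t}(1-U_t)\,d\xi .
$$
On $I_n$, (21) and $0\le T-s\tau<1$ give
$$
|U_{\tau-t}-e^{-i(T-st)\xi}|\le10\kappa,\qquad|U_t-e^{-ist\xi}|\le8\kappa\min\{1,\sigma\},\qquad|1-e^{-ist\xi}|\le2\min\{1,\sigma\}.
$$
Hence $U_{\tau-t}(1-U_t)$ differs from $e^{-iT\xi}(e^{ist\xi}-1)$ by at most $28\kappa\min\{1,\sigma\}$. Since $2|\zeta|\le3$,
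$$
\frac{\Sigma_n}{N}\Gamma(t)\ge\operatorname{Im}\big[\zeta(\chi(\sigma)-1)\big]-|\zeta|\,\big|\chi(\sigma-2\kappa N)-\chi(-2\kappa N)\big|-84\kappa\min\{1,\sigma\}.
$$
The first term is the left-hand side of (12). In the second, both arguments are at most $-\kappa N$. Since $\chi$ and $\chi'$ vanish at infinity, this term is $o(1)\min\{1,\sigma\}$ as $n\to\infty$, uniformly in $\sigma$. As $\frac13-0.084>\frac15$, we obtain for large $n$
$$
\Gamma(t)\ge\frac{\alpha N}{5\Sigma_n}\min\{1,\sigma\}\ge\frac{\alpha s}{5\Sigma_n}\min\{t,N\}.
$$
We have $\Gamma(0)=0$, and $\varepsilon$ is positive and decreasing. Integration or summation by parts therefore expresses $X_n$ through the values of $\Gamma$ with nonnegative weights, so we may replace $\Gamma$ by this lower bound. Since $\tau\ge N$ and $\sum_{k<N}\varepsilon_k\ge\int_0^N\varepsilon=\Sigma_n$, the claim follows. ∎

### 4.3. Failure of selection

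**Theorem 4.4.** *Assume (11) and consider problem (15), whose only solution is $0$. For every initial point, the trajectory of (2) is bounded and has a weak cluster point $(\bar u,0)$ with $\bar u>0$. It does not converge weakly. The same holds for the iterates of (3), for every initial point and every $s\in(0,\frac12)$.*

*Proof.* The run is bounded by Lemma 4.1. By Theorems 2.2 and 3.3, $V$ tends to zero along the run, and hence so does $\Phi_t$. All weak cluster points lie in $Z$. To obtain a nonoptimal one, it suffices to show that $u$ does not tend to zero.

Suppose that $u\to0$. Then (16) and (17) give
$$
\nu\to0\qquad\text{and}\qquad\|Pw\|\to0. \tag{23}
$$
For the flow, we also have $z-x\to0$. For the algorithm, $y_k-x_k\to0$, so $u_k'\to0$ and $\nu_k'\to0$.

By (16), the two components of the flow satisfy
$$
\begin{aligned}
\dot z^u&=\nu-\varepsilon u,\\
\dot z^w&=-B(\mathrm{Id}+B)^{-1}z^w-(\mathrm{Id}+B)^{-1}(\varepsilon q+\theta Pw),
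\end{aligned} \tag{24}
$$
and those of the algorithm satisfy
$$
\begin{aligned}
u_{k+1}&=u_k+s\nu_k'-s\varepsilon_ku_k',\\
w_{k+1}&=U_1w_k-s\varepsilon_k(\mathrm{Id}-sB)q+s^2\theta_kBPw_k-s\theta_k'Pw_k'.
\end{aligned} \tag{25}
$$
Apply variation of constants to the second equations, and pair the result at time $\tau_n$ with $b_n$. The contribution of $q$ is exactly $X_n$. For the flow this follows from $\partial_tU_t=-B(\mathrm{Id}+B)^{-1}U_t$, and for the algorithm from $\mathrm{Id}-U_1=sB(\mathrm{Id}-sB)$. The contribution of the initial value is bounded by its $L^2(I_n)$-norm, which tends to zero. Thus
$$
\langle b_n,w(\tau_n)\rangle=X_n+Y_n+o(1), \tag{26}
$$
where $Y_n$ collects the terms containing $P$.

On $I_n$, the function $\theta Pw$ is a real multiple of $b_n$, with a coefficient of modulus at most $\nu$. We apply (22) with $\psi(y)=\beta(y)^2/(1+iy/N_n)$ for the flow, and with $\psi(y)=\beta(y)^2$ and $\psi(y)=y\beta(y)^2$ for the algorithm. This gives, respectively,
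$$
|Y_n|\le C\int_0^{\tau_n}\frac{\nu(t)\,dt}{\big(1+(\tau_n-t)/N_n\big)^2}\qquad\text{and}\qquad|Y_n|\le C\sum_{k<\tau_n}\frac{\nu_k'+\nu_k/N_n}{\big(1+(\tau_n-k)/N_n\big)^2}.
$$
We claim that $Y_n\to0$. Note that $\tau_n\ge T_n/2=\kappa N_n^2/2$ for large $n$.

For times up to $\tau_n/2$, the weight is at most $4N_n^2/\tau_n^2\le C/\tau_n$. This part is bounded by a constant times a Cesàro mean of quantities tending to zero, so it tends to zero.

Divide the remaining times, going backward from $\tau_n$, into windows $\mathcal J_0,\mathcal J_1,\dots$ of length $N_n$, the last one possibly shorter. On $\mathcal J_j$ the weight is at most $(1+j)^{-2}$, and $\varepsilon\le\varepsilon(T_n/4)$. The first equations of (24) and (25) give
$$
\begin{aligned}
\int_{\mathcal J_j}\nu&\le\big(2+N_n\varepsilon(T_n/4)\big)\sup_{t\ge\tau_n/2}\big(|z^u(t)|+|u(t)|\big),\\
s\sum_{k\in\mathcal J_j}\nu_k'&\le\big(2+N_n\varepsilon(T_n/4)\big)\sup_{k\ge\tau_n/2}\big(|u_k|+|u_k'|\big).
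\end{aligned}
$$
Also, $\sum_{k\in\mathcal J_j}\nu_k/N_n\le\sup_{k\ge\tau_n/2}\nu_k$. By the first condition in (13), all these bounds tend to zero, uniformly in $j$. This is the only place where the failure of (4) is used. Since $\sum_j(1+j)^{-2}<\infty$, the claim follows.

Lemma 4.3 and (26) now give $\liminf_n\langle b_n,w(\tau_n)\rangle\ge\alpha s/5$. This contradicts (23), so there is a weak cluster point $(\bar u,0)$ with $\bar u>0$.

Finally, (8) and its continuous counterpart $\frac12\frac{d}{dt}\|z\|^2\le-\varepsilon h(x)$, together with $\Sigma(t)\to+\infty$ and $y_k-x_k\to0$, show that $\liminf h\le0$ along the run. Hence $0$ is also a weak cluster point, and the run does not converge weakly. ∎

**Remark 4.5.** Coercivity of the outer objective does not help. Given a run, choose a closed ball $\mathcal B$ centered at $0$ that contains it, including the points $y_k$. Replacing $h$ by the coercive function $h+\frac12\operatorname{dist}(\cdot,\mathcal B)^2$ changes neither the run nor the solution.

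### 4.4. The selection threshold

**Theorem 4.6.** *Let $\varepsilon:[0,+\infty)\to(0,+\infty)$ be convex, of class $C^2$, and tend to zero. The following statements are equivalent.*

*(i) $\sqrt t\,\varepsilon(t)\to+\infty$ as $t\to+\infty$.*

*(ii) For every real Hilbert space and every problem satisfying Assumption 1, all weak cluster points of every bounded trajectory of (2) are optimal.*

*(iii) For every real Hilbert space and every problem and step size satisfying Assumption 2, all weak cluster points of every bounded sequence generated by (3) are optimal.*

*For $\varepsilon(t)=c/(t+a)^\delta$ with $c,a,\delta>0$, these statements hold if and only if $\delta<\frac12$.*

*Proof.* Theorems 2.2 and 3.3 show that (i) implies (ii) and (iii). Suppose that (i) fails. If $\varepsilon$ is not integrable, Theorem 4.4 disproves (ii) and (iii).

If $\varepsilon$ is integrable, take $\mathcal H=\mathbb R$, $V=0$, $\hat f=\hat h=0$ and $h(x)=\frac12x^2$. The two methods become
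$$
\dot z=-\frac{\varepsilon}{1+\varepsilon}\,z\qquad\text{and}\qquad x_{k+1}=(1-s\varepsilon_k+s^2\varepsilon_k^2)\,x_k .
$$
From any nonzero initial point, both converge to a nonzero limit, whereas $S=\{0\}$. ∎

## AI usage statement

This manuscript, including its proofs, was produced by an AI system. It has not been independently refereed.
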